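\documentclass[twocolumn]{autart}

\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\lh}{\underline{h}}
\newcommand{\lv}{\underline{g}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Heuristic search for linear networks without explicit solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heuristic search has been brought to optimal control through positive systems whose Bellman equation has a linear solution. We show that neither positivity nor an explicit solution is needed. The setting is infinite-horizon control of a sparse linear network from a given initial state, with linear or absolute-value cost and local polyhedral constraints, which may be coupled or inhomogeneous. Two heuristics are assumed: finite prices at which the dynamics and constraints may be violated, and a strictly consistent linear lower bound. Let $\beta$ bound the ratio of price uncertainty to consistency margin, let $d$ measure sparsity and let $0<\delta\le1$. Suppose that $k$ nodes, including those of the initial state, suffice for a lower bound with relative error $\delta/(16\beta)$. Without knowing $k$, a distributed algorithm then finds a plan whose cost, violations included, is certified to within a factor $1+\delta$ of the optimum. It expands at most $15(\beta+d)k$ nodes. For fixed $\beta$, $d$ and $\delta$ it uses $O(\log^2k)$ rounds and $O(k\log^3k)$ arithmetic operations, whatever the size of the network. Lower bounds show that the factor $\beta$ is necessary up to a logarithm in the search area, and also in the tolerance if the overhead is to be polynomial in $\beta$.
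\end{abstract}

\end{frontmatter}

\section{Introduction}

This work concerns how much of a large network has to be examined in order to control it from a given initial state. A natural measure is the size of the smallest subnetwork from which the optimal cost can be bounded accurately from below. That subnetwork depends on the solution and is not known in advance. We show that, given suitable heuristic bounds, sparse linear control problems with polyhedral costs and constraints can nevertheless be solved to fixed accuracy in time nearly linear in its size.

The model for such a statement is the $A^*$ algorithm of \citep{hart68}, which with a consistent heuristic expands, up to ties, only nodes that every correct method must expand \citep{dechter85}. Extensions of the algorithm to Stochastic Shortest Path (SSP) problems include \citep{barto95}, \citep{hansen01} and, with bounds from both sides, \citep{mcmahan05}. The guarantees known to us in the stochastic case are of a different kind. The bound of \citep{kearns02} is independent of the number of states but exponential in the horizon. The regret bound of \citep{efroni20} depends on the error of the heuristic summed over all states. In \citep{kretinsky20}, a related problem of finding a smallest sufficient subsystem is shown to be NP-complete.

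Within control, \citep{rantzer22} and \citep{pates24} identify problems whose optimal cost is linear in the state. Our starting point is \citep{ohlin24}, where a class of such problems is related to SSP and solved by a search that grows a region around the initial state. That paper also gives a distributed algorithm, which involves every node. It gives no bound on the size of the region, and its methods depend on the explicit solution of the Bellman equation. This solution is generally lost when a link has a capacity, when a reaction needs two reactants, or when the dynamics have mixed signs. Constrained positive networks are instead treated by model predictive control in \citep{schurig26}. The question raised by \citep{ohlin24} is thus whether explicit solutions are what makes heuristic search efficient.

We show that efficient search is possible without them. The heuristics are read as prices in a linear program over time, and a node is expanded once enough traffic has accumulated there. Value iteration, whose monotonicity is no longer available, is replaced by a primal--dual iteration that runs while the region grows. The main result, Theorem~\ref{th:main}, gives a search that is both local and distributed. It requires sparsity, finite prices for violating the dynamics and constraints, and strict consistency of the lower heuristic. The smallest subnetwork against which it is measured has a finer tolerance than the output, and Theorem~\ref{th:limits} shows that some such difference is needed.

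Complexity proportional to the size of the best sparse approximation is known for elliptic operator equations \citep{cohen01}, and related sparsity guarantees hold for smooth, strongly convex minimization \citep{shalev10}. These results use curvature, which a linear program lacks. For linear programs, the closest work we know is \citep{li25}, where a multiplicative weights method for multicommodity flow is made local, with running time governed by the total demand. We know of no earlier bound in terms of the smallest certificate for general signed constraints.

Several ingredients are borrowed. The credit rule follows the primal--dual argument of \citep{baryehuda81}. The iteration combines the extrapolation of \citep{chambolle11} with the area-convex regularizer of \citep{sherman17}, for which inner loops were removed in \citep{jambulapati23}. Its entropy term is shifted as in \citep{buchbinder14}. Lemma~\ref{lem:trunc} adapts an argument of \citep{lincoln06}.

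Section 2 states the problem. Section 3 introduces the heuristics and the measure of complexity. A centralized search is analyzed in Section 4 and the distributed search in Section 5. Section 6 proves the lower bounds, Section 7 gives an example and Section 8 concludes.

\subsection{Notation}
Inequalities and absolute values of vectors and matrices are element-wise, as are products, quotients and functions of vectors. We write $\langle a,b\rangle=a^\top b$ and $a_+=\max\{a,0\}$, and $\|\cdot\|$ is the $\ell_1$ norm. The vector of ones is $\one$, and $|S|$ is the cardinality of a set $S$.

\section{Problem setup}

The problem of interest is
\begin{equation}\label{eq:prob}
\begin{aligned}
\textnormal{Minimize}&\quad \sum_{t=0}^\infty\left[s^\top|x(t)|+r^\top|u(t)|\right]\\
\textnormal{subject to}&\quad x(t+1)=Ax(t)+Bu(t)\\
&\quad Cx(t)+Du(t)\le e\\
&\quad x(0)=x_0,\quad (x(t),u(t))\to0,
\end{aligned}
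\end{equation}
with $s,r,e\ge0$ and no restriction on the signs of $A,B,C,D$. The class in \citep{ohlin24} is the case of positive dynamics, $s>0$, $u\ge0$ and one constraint $\one^\top u_i\le E_i^\top x$ for each block of inputs.

Write each variable as a difference of two nonnegative ones, omitting the second if the variable is nonnegative already, and collect these in $z(t)\ge0$. The stage cost becomes $c^\top z(t)$. With $z(-1)=0$, the dynamics and constraints say that the entries of the residual
\begin{equation}\label{eq:res}
\mathrm{res}(t)=b(t)-Fz(t)-Gz(t-1)
\end{equation}
are zero and nonpositive, respectively. In the dynamics, the residual is $x_0-x(0)$ at time zero and $Ax(t-1)+Bu(t-1)-x(t)$ thereafter. In the constraints it is $Cx(t)+Du(t)-e$. Thus $b(t)=b_\infty\le0$ for $t\ge1$. The results below hold for any data $F,G,c,b$ with this last property, subject to Assumptions~\ref{as:sparse} and~\ref{as:cons}.

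Each row of \eqref{eq:res} is owned by a \emph{node}. A variable \emph{touches} a row, and its owner, if it has a nonzero coefficient there in $F$ or $G$. Nodes touched by a common variable are \emph{neighbors}. For a set $S$ of nodes, $S^+$ consists of $S$ and its neighbors. The set $S_0$ of \emph{sources} contains the owners of the rows where $b(0)\ne b_\infty$, which for \eqref{eq:prob} are the rows where $x_0$ is nonzero.

\begin{assumption}\label{as:sparse}
No row of $F$ is zero. For every node, the variables touching it have in total at most $d$ nonzero coefficients in $F$ and $G$.
\end{assumption}

In particular, $|S^+|\le d|S|$. \emph{Expanding} a node reveals the variables that touch it, their costs and coefficients, and the entries of $b$ and the heuristics in the rows they touch. A search starts by expanding $S_0$ and learns about the network only through expansions.

\section{Heuristic bounds}

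The optimal cost of \eqref{eq:prob} need not be linear or monotone in $x_0$. We therefore attach the heuristics to the rows of \eqref{eq:res}.

\begin{definition}\label{def:h}
The upper heuristic assigns to each row $\rho$ a compact interval $I_\rho$ of positive length. The lower heuristic assigns a price $\lh_\rho\in I_\rho$. We require $I_\rho\subset\mathbb{R}_+$ in inequality rows, and $\lh_\rho=\min I_\rho=0$ in rows where $b_\infty$ is negative.
\end{definition}

A \emph{plan} is a sequence $z(t)\ge0$ that vanishes for large $t$. Its cost, and the optimal cost, are
\begin{equation}\label{eq:U}
\begin{aligned}
U(z)&=\sum_{t\ge0}\Big[c^\top z(t)+\sum_\rho\max_{p\in I_\rho}p\,\mathrm{res}_\rho(t)\Big],\\
J^*&=\inf_zU(z).
\end{aligned}
\end{equation}
Given $\gamma=1+\delta$ with $0<\delta\le1$, the task is to return a plan $z$ and a number $L\le J^*$ such that $U(z)\le\gamma L$.

\subsection{Admissibility}

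Truncating a feasible trajectory at a late time shows that $J^*$ is at most the value of \eqref{eq:prob}. We call the upper heuristic \emph{admissible} if the two are equal. Our theorems concern \eqref{eq:U}, so they apply to \eqref{eq:prob} whenever this holds. Three cases are of particular interest.

First, the plant may have fallback inputs that correct each residual at the stated price, such as direct supply, direct disposal or rented capacity. A plan is then implemented at cost $U(z)$.

Second, suppose that there are no constraints and that $\hat A=A+B\hat K$ is Schur stable. Let $I_i=[-\overline h_i,\overline h_i]$, where $\overline h_i>0$ bounds the cost of the feedback $\hat K$ from the $i$th unit vector. Given a plan $(\hat x,\hat u)$, set $\zeta(t)=\hat A\zeta(t-1)+\mathrm{res}(t)$ with $\zeta(-1)=0$. The input $\hat u+\hat K\zeta$ produces the state $\hat x+\zeta$, and by the triangle inequality it costs at most $U(z)$.

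Third, in the class of \citep{ohlin24} a finite optimal cost has the form $p^\top x_0$, where $p=s+A^\top p-\sum_iq_iE_i$ and $q_i$ is the largest of zero and the entries of $-r_i-B_i^\top p$. The constant prices $(p,q)$ are dual feasible, so by weak duality any intervals containing them are admissible.

\subsection{Consistency}

Let $\tilde c=c-(F+G)^\top\lh$ be the reduced cost and let $w_\rho=\max_{p\in I_\rho}|p-\lh_\rho|$ be the uncertainty of a price. Consistency of $\lh$ means $\tilde c\ge0$. We need it with a margin.

\begin{assumption}\label{as:cons}
It holds that $c_0:=\lh^\top b(0)\ge0$ and $\tilde c>0$. A number $\beta\ge1$ is known such that
\begin{equation*}
(|F|+|G|)^\top w\le\beta\tilde c.
\end{equation*}
\end{assumption}

\begin{remark}
\textnormal{If $c>0$, the choice $\lh=0$ is strictly consistent. A heuristic that is only consistent then becomes strictly so when multiplied by $1-\theta$ with $0<\theta<1$, since the new reduced cost is at least $\theta c$. In the class of \citep{ohlin24}, where $r$ may have zero entries, it suffices to put zero prices on the dynamics and small positive prices on the constraints. In each case the intervals must contain the chosen prices.}
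\end{remark}

We now normalize the problem. Subtract $\lh_\rho$ from $I_\rho$, which replaces $c$ by $\tilde c$ and adds $c_0$ to the cost. Divide the interval by $w_\rho$ and multiply the row by $w_\rho$. Scale each variable to have unit reduced cost, and stack all times. From here on, a \emph{row} $\rho$ and a \emph{column} $j$ include a time index, and $b$, $z$, $I_\rho$ denote normalized quantities. For a set $R$ of rows, define
\begin{equation}\label{eq:UR}
U_R(z)=c_0+\|z\|+\sum_{\rho\in R}\sigma_\rho\big((b-Mz)_\rho\big),
\end{equation}
where $M$ is the stacked matrix and $\sigma_\rho(y)=\max_{p\in I_\rho}py$. Taking all rows gives $U$. The following facts are used throughout.
\begin{itemize}
\item[(F1)] $0\in I_\rho\subset[-1,1]$, so $\sigma_\rho$ is nonnegative and $1$-Lipschitz.
\item[(F2)] Every column of $M$ has norm at most $\beta$. A column of time $t$ touches only rows of times $t$ and $t+1$.
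\item[(F3)] $\sigma_\rho(b_\rho)=0$, except in rows of $S_0$ at time zero.
\end{itemize}
Since $y+(Y-\beta y)_+\ge Y/\beta$ for $y,Y\ge0$, facts (F1) and (F2) give
\begin{equation}\label{eq:U0}
J^*\le U(0)\le\beta J^*.
\end{equation}
If $U(0)=0$ the zero plan is optimal, so we assume $J^*>0$.

\subsection{Certificates}

Let $\lv(R)=\inf_zU_R(z)$, so that $\lv(R)\le J^*$. For a set $S$ of nodes, let $R(S)$ be the set of its rows and $R_H(S)$ the subset with time at most $H$. The value $\lv(R(S))$ is the local lower bound obtained by using the prices $\lh$ outside $S$.

\begin{definition}\label{def:k}
The certificate size $k(\eps)$ is the least cardinality of a set $S\supset S_0$ with $\lv(R(S))\ge(1-\eps)J^*$.
\end{definition}

The next lemma shows that $\beta$ acts as a horizon, both in time and in space.

\begin{lemma}\label{lem:trunc}
Give each row a level in $\{0,1,\ldots,\infty\}$, such that each column touches one level or two consecutive ones, and $\sigma_\rho(b_\rho)=0$ at positive levels. Let $R^H$ be the rows of $R$ with level below $H$. Then
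\begin{equation*}
\lv(R^H)\ge\big(1-(1-1/\beta)^H\big)\lv(R).
\end{equation*}
\end{lemma}
\begin{pf}
Split a plan as $z=z'+z''$, where $z'$ retains the columns touching a level below $H$. Let $Y$ be the sum of $\sigma_\rho((b-Mz')_\rho)$ over the rows of $R$ at level $H$. Since $z'$ touches no higher level, $\lv(R)\le U_{R^H}(z')+Y$. Hence
\begin{align*}
U_{R^{H+1}}(z)&\ge U_{R^H}(z')+\|z''\|+(Y-\beta\|z''\|)_+\\
&\ge U_{R^H}(z')+Y/\beta\\
&\ge(1-1/\beta)\,\lv(R^H)+\lv(R)/\beta.
\end{align*}
Minimize over $z$ and use induction from $\lv(R^0)=c_0\ge0$. \hfill$\blacksquare$
\end{pf}

The certificate size has a bound that does not involve the size of the network. It also limits what any search can achieve.

\begin{proposition}\label{prop:k}
Let Assumptions~\ref{as:sparse} and~\ref{as:cons} hold, and let $0<\eps<1$.
\begin{itemize}
\item[($i$)] $k(\eps)\le|S_0|\,d^{\lceil\beta\ln(1/\eps)\rceil}$.
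\item[($ii$)] Consider a search whose lower bound is valid on every problem satisfying Assumption~\ref{as:cons} with the given $\beta$. If it expands the set $S$ and returns $L\ge(1-\eps)J^*$, then $|S|\ge k(\eps)/d$.
\end{itemize}
\end{proposition}
\begin{pf}
For ($i$), apply Lemma~\ref{lem:trunc} to all rows, with the distance of the owner from $S_0$ as level.

For ($ii$), modify the problem by adding, for each row not owned by $S$, two columns whose only entries are $\beta$ and $-\beta$ in that row. Assumption~\ref{as:cons} still holds and the search sees no difference. Take a plan $z$ of the original problem, and let $z''$ be its part on the columns that do not touch $S$. Remove $z''$ and reproduce its effect on the rows of $S^+\setminus S$ with the new columns. By (F2) this costs at most $\|z''\|$. The resulting plan touches no node outside $S^+$, so its cost is at most $U_{R(S^+)}(z)$. Validity of $L$ on the modified problem gives $L\le\lv(R(S^+))$. Thus $k(\eps)\le|S^+|\le d|S|$. \hfill$\blacksquare$
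\end{pf}

\section{Heuristic search for linear networks}

In this section and the next, fix
\begin{equation}\label{eq:par}
\eps=\frac{\delta}{16\beta},\qquad H=\lceil\beta\ln(1/\eps)\rceil,\qquad k=k(\eps),
\end{equation}
and a set $S_*$ attaining $k(\eps)$. The algorithms know $\eps$ and $H$, but not $k$ or $S_*$. Since $U(z)\ge J^*$ and $(1+\delta)(1-\delta/2)\ge1$,
\begin{equation}\label{eq:stop}
U(z)-L\le\delta J^*/2\quad\Longrightarrow\quad U(z)\le\gamma L.
\end{equation}

Define the \emph{traffic} of a plan at node $i$ as
\begin{equation*}
\phi_i(z)=\sum_{\rho\in R(\{i\})}(|M|z)_\rho,
\end{equation*}
and write $\phi_W=\sum_{i\in W}\phi_i$. Let $\omega(z)$ be the sum of $z_j$ over the columns that touch no row of $R_{H-1}(S_*)$. The following lemma takes the place of monotonicity. It says that a plan which is cheap on the rows of $S_*$ has little traffic away from $S_*$.

\begin{lemma}\label{lem:off}
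Every plan $z$ that vanishes after time $H$ satisfies
\begin{align}
\omega(z)&\le U_{R_H(S_*)}(z)-(1-2\eps)J^*,\label{eq:off1}\\
U(z)&\le U_{R_H(S_*^+)}(z)+\beta\omega(z),\label{eq:off2}\\
\textstyle\sum_{i\notin S_*^+}\phi_i(z)&\le\beta\omega(z).\label{eq:off3}
\end{align}
\end{lemma}
\begin{pf}
Let $Q=R_{H-1}(S_*)$. Lemma~\ref{lem:trunc}, with time as level, gives $\lv(Q)\ge(1-\eps)^2J^*\ge(1-2\eps)J^*$. Setting the columns counted in $\omega$ to zero lowers $U_Q$ by exactly $\omega(z)$. Therefore
\begin{equation*}
\lv(Q)+\omega(z)\le U_Q(z)\le U_{R_H(S_*)}(z),
\end{equation*}
which proves \eqref{eq:off1}. A column that touches $Q$ has time at most $H-1$ and touches only rows of $R_H(S_*^+)$. By (F2), the sum of $(|M|z)_\rho$ over all other rows is at most $\beta\omega(z)$. This gives \eqref{eq:off3}, and with (F1) and (F3) it gives \eqref{eq:off2}. \hfill$\blacksquare$
\end{pf}

Algorithm~\ref{alg:1} solves the optimistic local problem and credits each unexpanded node in proportion to its traffic. Step~\ref{step:lp} is a linear program with $O(dH|S|)$ nonzero coefficients, because columns that do not touch $R_H(S)$ vanish at the minimum. Only nodes in $S^+$ have traffic, so the others need not be stored.

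\begin{algorithm}
\caption{Heuristic search with credits}\label{alg:1}
\textbf{Inputs}: $S_0$, $\beta$, $\gamma$
\begin{algorithmic}[1]
\State set $S\gets S_0$ and all credits $a_i\gets0$
\Loop
\State find $z$ minimizing $U_{R_H(S)}$, with value $L$\label{step:lp}
\State \textbf{if} $U(z)\le\gamma L$ \textbf{then return} $z,L$
\State raise each $a_i$, $i\notin S$, at the rate $\phi_i(z)$ until one of them reaches $1$\label{step:raise}
\State expand the nodes with $a_i=1$ and add them to $S$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th:central}
Under Assumptions~\ref{as:sparse} and~\ref{as:cons}, and with $k$ as in \eqref{eq:par}, Algorithm~\ref{alg:1} returns $L\le J^*\le U(z)\le\gamma L$ after expanding at most $\frac43(\beta+d)k$ nodes.
\end{thm}
\begin{pf}
In every iteration $L=\lv(R_H(S))\le J^*$. Consider one that does not terminate. By (F1) and (F3), every set $W$ of nodes satisfies
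\begin{equation*}
U_{R_H(W)}(z)\le L+\phi_{W\setminus S}(z).
\end{equation*}
Thus \eqref{eq:off1} gives $\omega(z)\le2\eps J^*+\phi_{S_*\setminus S}(z)$. Put
\begin{equation*}
Y=\phi_{S_*^+\setminus S}(z)+\beta\phi_{S_*\setminus S}(z).
\end{equation*}
By \eqref{eq:off2} and \eqref{eq:off3}, both $U(z)-L$ and $\sum_{i\notin S}\phi_i(z)$ are at most $Y+\delta J^*/8$. The first bound and \eqref{eq:stop} imply $Y>3\delta J^*/8$. In particular some rate in step~\ref{step:raise} is positive, so a node is expanded. The second bound now gives $\sum_{i\notin S}\phi_i(z)\le\frac43Y$.

The total credit therefore grows at most $\frac43$ times as fast as $\sum_{i\in S_*^+}a_i+\beta\sum_{i\in S_*}a_i$, which never exceeds $dk-|S_0|+\beta k$. Each expanded node outside $S_0$ holds one unit of credit, and the claim follows. \hfill$\blacksquare$
\end{pf}

\section{Distributed price iteration}

Algorithm~\ref{alg:1} may solve one linear program for each expanded node. We next let the plan, the prices and the search area evolve together. Restrict $M$ and $b$ to times $0,\ldots,H$, and define
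\begin{equation*}
\Lag(z,p)=c_0+\one^\top z+\langle p,b-Mz\rangle.
\end{equation*}
The functions $U$ and $\phi_i$ keep their meaning. For a parameter $\nu>0$ and iterates $z_\ell$, $p_\ell$, write
\begin{equation*}
v_\ell=z_\ell+\nu\one,\qquad f_\ell=|M|v_\ell.
\end{equation*}
Assumption~\ref{as:sparse} ensures $f_\ell>0$. The plan is updated by
\begin{equation}\label{eq:zstep}
\begin{aligned}
y_\ell&=\one-M^\top p_\ell+\tfrac12|M|^\top(p_\ell^2-p_{\ell-1}^2),\\
v_{\ell+1}&=\max\big\{\nu\one,\;v_\ell\exp(-y_\ell/(15\beta))\big\}.
\end{aligned}
\end{equation}
In the rows of expanded nodes, the prices are updated by
\begin{equation}\label{eq:pstep}
\begin{aligned}
\xi_\ell&=b-M(2z_{\ell+1}-z_\ell),\\
p_{\ell+1}&=\Pi\big[(f_\ell p_\ell+\xi_\ell)/f_{\ell+1}\big],
\end{aligned}
\end{equation}
where $\Pi$ projects entry $\rho$ onto $I_\rho$. All other prices stay at zero.

A column that touches no expanded node has $(y_\ell)_j=1$ and remains at $(z_\ell)_j=0$. Such columns need not be known, although the analysis treats them as part of the iteration. The weights $f_\ell$ adapt the price step to the local traffic. The last term of $y_\ell$ cancels the first-order error caused by changing these weights.

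\begin{algorithm}
\caption{Distributed heuristic search}\label{alg:2}
\textbf{Inputs}: $S_0$, $\beta$, $d$, $\gamma$
\begin{algorithmic}[1]
\State set $S\gets S_0$ and all credits $a_i\gets0$
\For{pass $q=0,1,2,\ldots$}
\State $\eta\gets2^{-q}\eps U(0)$, \ $\nu\gets4^{-q}U(0)/(d(H+1))$
\State $N\gets\lceil(\beta/\eps)(15\ln(1+U(0)/\nu)+5)\rceil$
\State $z_0\gets0$, \ $p_0\gets0$, \ $p_{-1}\gets0$
\For{round $\ell=0,\ldots,N-1$}
\State compute $z_{\ell+1}$ from \eqref{eq:zstep}
\State $a_i\gets a_i+\phi_i(z_{\ell+1})/(\eta N)$ for $i\notin S$
\State expand each $i\notin S$ with $a_i>1$; add it to $S$
\State compute $p_{\ell+1}$ on $R_H(S)$ from \eqref{eq:pstep}
\EndFor
\State $\bar z\gets\frac1N\sum_{\ell=1}^Nz_\ell$, \ $\bar p\gets\frac1N\sum_{\ell=1}^Np_\ell$
\State $\lambda\gets\max\{1,\max_j(M^\top\bar p)_j\}$
\State $L\gets c_0+\langle b,\bar p\rangle/\lambda$
\State \textbf{if} $U(\bar z)\le\gamma L$ \textbf{then return} $\bar z,L$
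\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:2} keeps the credits and the set $S$ from one pass to the next. If each variable is stored at an expanded node that it touches, a round consists of a constant number of exchanges between neighbors. The only global operations are the sum giving $U(0)$ and the sums and maximum at the end of each pass.

The number $L$ is always a valid lower bound. Indeed, $\bar p/\lambda$ lies in the intervals $I_\rho$ and satisfies $M^\top\bar p/\lambda\le\one$, and columns of time later than $H$ do not touch its rows. Inserting these prices in \eqref{eq:UR} gives $U(z)\ge L$ for every plan.

For a set $W$ of nodes, let $\alpha_q(W)$ be the credit that its nodes receive in pass $q$, counting for each node only the rounds at the end of which it is still unexpanded. Then
\begin{equation}\label{eq:credit}
\sum_q\alpha_q(W)\le|W|.
\end{equation}
The next lemma bounds the error of a pass on any set $W$, whether or not its nodes have been reached. The size of the network does not appear.

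\begin{lemma}\label{lem:pass}
At the end of pass $q$, every set $W$ of nodes satisfies
\begin{equation*}
U_{R_H(W)}(\bar z)\le L+\eps J^*+\eta\Big(2\alpha_q(W)+\frac{|W|}{5\cdot2^q}\Big).
\end{equation*}
\end{lemma}
\begin{pf}
Fix prices $p$ with $p_\rho\in I_\rho$ that vanish outside $R_H(W)$, and fix $z\ge0$ with $\|z\|\le J^*$. Let $v=z+\nu\one$ and $f=|M|v$. Write $\Delta z_\ell=z_{\ell+1}-z_\ell$, and likewise for $p_\ell$ and $f_\ell$. Sums over $\ell$ run from $0$ to $N-1$. With $X_\ell=\langle p-p_\ell,M(z_\ell-z)\rangle$, direct expansion gives
\begin{multline}\label{eq:split}
\Lag(z_{\ell+1},p)-\Lag(z,p_{\ell+1})=\langle p-p_{\ell+1},\xi_\ell\rangle\\
+\langle\one-M^\top p_\ell,z_{\ell+1}-z\rangle\\
+X_{\ell+1}-X_\ell-\langle\Delta p_\ell,M\Delta z_\ell\rangle.
\end{multline}
We use the relative entropy $\KL(a,a')=a\ln(a/a')-a+a'$, summed over entries when applied to vectors. For positive scalars,
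\begin{equation}\label{eq:kl}
\KL(a,a')\ge\frac{(a-a')^2}{2\max\{a,a'\}},\quad \KL(a,a')\ge\frac{a'}2-a.
\end{equation}
The first bound is Taylor's formula in $a$. The second follows since $\KL(a,a')-a'/2$ is least at $a'=2a$.

\emph{Price terms.} In a row updated by \eqref{eq:pstep}, the projection gives the entry-wise inequality
\begin{equation}\label{eq:proj}
(p-p_{\ell+1})\xi_\ell\le(p-p_{\ell+1})(f_{\ell+1}p_{\ell+1}-f_\ell p_\ell).
\end{equation}
Suppose instead that row $\rho$ is not updated in the first $m\ge1$ rounds. The right side of \eqref{eq:proj} is zero in these rounds. The owner is not a source, so $p_\rho b_\rho\le0$ by (F3), and the left sides add up to
\begin{equation*}
p_\rho\Big(mb-\sum_{l=1}^mMz_l-Mz_m\Big)_\rho\le2|p_\rho|\sum_{l=1}^m(|M|z_l)_\rho.
\end{equation*}
Summed over the rows, these errors are at most $2\eta N\alpha_q(W)$. Next, use the identity
\begin{multline*}
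-p_{\ell+1}(f_{\ell+1}p_{\ell+1}-f_\ell p_\ell)=\tfrac12f_\ell p_\ell^2-\tfrac12f_{\ell+1}p_{\ell+1}^2\\
-\tfrac12(\Delta f_\ell)p_{\ell+1}^2-\tfrac12f_\ell(\Delta p_\ell)^2.
\end{multline*}
Since $p_0=0$, telescoping yields
\begin{multline}\label{eq:price}
\sum_\ell\langle p-p_{\ell+1},\xi_\ell\rangle\le2\eta N\alpha_q(W)\\
+\tfrac12\langle f_N,p^2-(p-p_N)^2\rangle\\
-\tfrac12\sum_\ell\big[\langle\Delta f_\ell,p_{\ell+1}^2\rangle+\langle f_\ell,(\Delta p_\ell)^2\rangle\big].
\end{multline}

\emph{Plan terms.} The vector $v_{\ell+1}$ minimizes $\langle y_\ell,\cdot\rangle+15\beta\,\KL(\cdot,v_\ell)$ over vectors that are at least $\nu\one$. Its optimality condition gives
\begin{multline*}
\langle y_\ell,z_{\ell+1}-z\rangle\le15\beta\big[\KL(v,v_\ell)\\
-\KL(v,v_{\ell+1})-\KL(v_{\ell+1},v_\ell)\big].
\end{multline*}
Removing the last term of $y_\ell$ adds, after summation by parts,
\begin{multline*}
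-\tfrac12\sum_\ell\langle p_\ell^2-p_{\ell-1}^2,f_{\ell+1}-f\rangle\\
=\tfrac12\langle p_{N-1}^2,|M|(z-z_N)\rangle+\tfrac12\sum_\ell\langle\Delta f_\ell,p_{\ell-1}^2\rangle.
\end{multline*}
The first term on the right is at most $\beta J^*/2$. Also $\KL(v,v_0)\le J^*\ln(1+J^*/\nu)$, because $\nu\ln(1+z_j/\nu)\le z_j$. Therefore
\begin{multline}\label{eq:plan}
\sum_\ell\langle\one-M^\top p_\ell,z_{\ell+1}-z\rangle\\
\le\beta J^*\big(15\ln(1+J^*/\nu)+\tfrac12\big)-15\beta\,\KL(v,v_N)\\
+\sum_\ell\big[\tfrac12\langle\Delta f_\ell,p_{\ell-1}^2\rangle-15\beta\,\KL(v_{\ell+1},v_\ell)\big].
\end{multline}

\emph{Cancellation.} The terms of indefinite sign left from round $\ell$ in \eqref{eq:split}, \eqref{eq:price} and \eqref{eq:plan} are
\begin{align*}
\Gamma_\ell&=\tfrac12\langle\Delta f_\ell,p_{\ell-1}^2-p_{\ell+1}^2\rangle-\langle\Delta p_\ell,M\Delta z_\ell\rangle\\
&\le\big\langle|M||\Delta z_\ell|,\;2|\Delta p_\ell|+|\Delta p_{\ell-1}|\big\rangle,
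\end{align*}
where we used that prices lie in $[-1,1]$. Set $v_{-1}=v_0$. Applying the arithmetic--geometric mean inequality to each entry of $|M|$, and then (F2), gives
\begin{multline*}
\Gamma_\ell\le\tfrac14\langle f_\ell,(\Delta p_\ell)^2\rangle+\tfrac14\langle f_{\ell-1},(\Delta p_{\ell-1})^2\rangle\\
+\beta\big\langle(\Delta z_\ell)^2,\;4/v_\ell+1/v_{\ell-1}\big\rangle.
\end{multline*}
The entries of $y_\ell$ are at most $5\beta/2$ in modulus, so those of $v_\ell$ change by at most a factor $\exp(1/6)<6/5$ per round. By \eqref{eq:kl}, the last term is at most
\begin{equation*}
\beta\cdot\tfrac{26}5\cdot\tfrac{12}5\,\KL(v_{\ell+1},v_\ell)\le15\beta\,\KL(v_{\ell+1},v_\ell).
\end{equation*}
As $\Delta p_{-1}=0$, the sum of the $\Gamma_\ell$ is absorbed by the terms $-\frac12\langle f_\ell,(\Delta p_\ell)^2\rangle$ in \eqref{eq:price} and $-15\beta\,\KL(v_{\ell+1},v_\ell)$ in \eqref{eq:plan}.

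\emph{Boundary terms.} First, $-X_0=\langle p,Mz\rangle\le\beta J^*$. Next, $|z_N-z|\le z+(v_N-v)_+$, so the mean inequality and the first bound in \eqref{eq:kl} give
\begin{equation*}
X_N\le2\beta J^*+\tfrac12\langle f_N,(p-p_N)^2\rangle+\beta\,\KL(v,v_N).
\end{equation*}
Finally, $\frac12\langle f_N,p^2\rangle$ is at most $\beta/2$ times the sum of $(v_N)_j$ over the columns touching $W$. There are at most $d(H+1)|W|$ of these, so the second bound in \eqref{eq:kl} gives
\begin{equation*}
\tfrac12\langle f_N,p^2\rangle\le\beta\big[\KL(v,v_N)+J^*+\nu d(H+1)|W|\big].
\end{equation*}

\emph{Conclusion.} Sum \eqref{eq:split} over $\ell$ and insert these estimates. The terms $\langle f_N,(p-p_N)^2\rangle$ cancel, and $\KL(v,v_N)$ has coefficient $-13\beta$. Hence
\begin{multline*}
N\big[\Lag(\bar z,p)-\Lag(z,\bar p)\big]\le\beta J^*\big(15\ln(1+J^*/\nu)+5\big)\\
+\beta\nu d(H+1)|W|+2\eta N\alpha_q(W).
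\end{multline*}
By the choice of $N$ and $\nu$, the first term on the right is at most $N\eps J^*$ and the second is at most $N\eta2^{-q}|W|/5$.

The maximum of $\Lag(\bar z,p)$ over the allowed $p$ is $U_{R_H(W)}(\bar z)$, so it remains to find $z$ with $\Lag(z,\bar p)\le L$. If $\lambda=1$, take $z=0$. Otherwise put the amount $J^*-c_0\in[0,J^*]$ on a column attaining $\lambda$. This gives
\begin{equation*}
\Lag(z,\bar p)=L+(\lambda-1)(L-J^*)\le L,
\end{equation*}
as required. \hfill$\blacksquare$
\end{pf}

We can now state the main result. Arithmetic on real numbers, including $\exp$ and $\ln$, and access to a stored entry are counted as single operations.

\begin{thm}\label{th:main}
Let Assumptions~\ref{as:sparse} and~\ref{as:cons} hold. For $0<\delta\le1$, put $k=k(\delta/(16\beta))$ and $\Lambda=\ln(4\beta dk/\delta)$. Algorithm~\ref{alg:2} terminates with
\begin{equation*}
L\le J^*\le U(\bar z)\le(1+\delta)L.
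\end{equation*}
It expands at most $15(\beta+d)k$ nodes. It uses $O(\Lambda)$ passes, $O(\beta^2\Lambda^2/\delta)$ rounds in total and
\begin{equation*}
O\big(k\,d(\beta+d)\beta^3\Lambda^3/\delta\big)
\end{equation*}
operations, with absolute implied constants.
\end{thm}
\begin{pf}
Let $\eta_q$, $\bar z_q$ and $L_q$ be the values in pass $q$, and put $m_q=2\alpha_q(S_*)+2^{-q}k/5$. By \eqref{eq:credit}, $\sum_qm_q\le3k$. Lemma~\ref{lem:pass} with $W=S_*$, together with \eqref{eq:off1} and $L_q\le J^*$, gives
\begin{equation}\label{eq:omega}
\omega(\bar z_q)\le3\eps J^*+\eta_qm_q.
\end{equation}
Lemma~\ref{lem:pass} with $W=S_*^+$ and \eqref{eq:off2} then give
\begin{align*}
U(\bar z_q)-L_q&\le\eps J^*+3\eta_qdk+\beta\omega(\bar z_q)\\
&\le4\beta\eps J^*+3\eta_q(\beta+d)k.
\end{align*}
Let $q_*$ be the first index with $\eta_q(\beta+d)k\le\beta\eps J^*$. By \eqref{eq:U0},
\begin{equation*}
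1\le q_*\le\lceil\log_2((\beta+d)k)\rceil.
\end{equation*}
If pass $q_*$ is reached, its gap is at most $7\beta\eps J^*<\delta J^*/2$. By \eqref{eq:stop}, the algorithm stops no later than this.

For the search area, note that $\phi_i$ is linear. The nodes outside $S_*^+$ therefore receive in pass $q$ a total credit of at most $\beta\omega(\bar z_q)/\eta_q$, by \eqref{eq:off3}. Minimality of $q_*$ gives
\begin{equation*}
\sum_{q\le q_*}\frac1{\eta_q}\le\frac2{\eta_{q_*}}\le\frac{4(\beta+d)k}{\beta\eps J^*}.
\end{equation*}
By \eqref{eq:omega}, their credit over all passes is at most $12(\beta+d)k+3\beta k$. Each expanded node among them holds more than one unit. Adding $|S_*^+|\le dk$ proves the bound on $|S|$.

Finally, $U(0)/\nu=4^qd(H+1)$, so each pass has $N=O(\beta^2\Lambda/\delta)$ rounds. A round or a stopping test processes each coefficient of the columns touching $S$ a constant number of times. There are at most $d(H+1)|S|$ such coefficients, and $H=O(\beta\Lambda)$. Multiplying these bounds completes the proof. \hfill$\blacksquare$
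\end{pf}

\begin{remark}
\textnormal{By Proposition~\ref{prop:k}, Algorithm~\ref{alg:2} expands at most $15d(\beta+d)$ times as many nodes as any valid search that proves a lower bound with relative error $\delta/(16\beta)$. This includes a search tailored to the problem at hand and given unlimited computation. Signs and coupling affect this ratio only through $\beta$ and $d$.}
\end{remark}

\section{Limits of heuristic search}

The parameter $\beta$ enters Theorem~\ref{th:main} both in the search area and in the tolerance of the certificate. Neither occurrence can be removed, even for positive systems on trees.

\begin{thm}\label{th:limits}
Let $0<\delta\le1/4$ and $\beta\ge48$. Consider a search, possibly randomized, that always returns numbers $L\le J^*\le\overline J\le(1+\delta)L$ on problems satisfying Assumptions~\ref{as:sparse} and~\ref{as:cons} with $d=6$.
\begin{itemize}
\item[($i$)] For every integer $\mu\ge1$ there is a problem with $k(0)\le\mu\log_2\beta$ on which it expands at least $\mu\beta/384$ nodes in expectation.
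\item[($ii$)] For every integer $m$ with $1\le m\le\beta/4-1$ there is a problem with $k(8(m+1)\delta/\beta)\le2$ on which it expands at least $2^{m-1}$ nodes in expectation.
\end{itemize}
\end{thm}
\begin{pf}
In both constructions each node owns one row per time, with $I_\rho=[0,1]$ and $\lh_\rho=0$. Its residual is the amount present at the node minus the amount assigned to the node's actions. An action consumes one unit and delivers its products at the next time.

($i$) Choose $m\ge2$ with $2^m\le\beta/12<2^{m+1}$. Take $\mu$ binary trees of depth $m$, with one unit initially at each root. An internal node has one action, of cost $3/\beta$, that delivers one unit to each child. A leaf has one action with no product. It costs $3/\beta$, except at one \emph{marked} leaf in each tree, where it costs $1$. The marked leaves are chosen uniformly and independently. Both assumptions hold.

Prices equal to one on the paths from the roots to the marked leaves, and zero elsewhere, are dual feasible with value $\mu=U(0)$. Thus $J^*=\mu$ and $k(0)\le\mu(m+1)\le\mu\log_2\beta$. The search must return $L\ge4\mu/5$.

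A tree with no marked leaf can be emptied at cost $3(2^{m+1}-1)/\beta\le1/2$. Suppose that the search has expanded $j$ marked leaves. It behaves identically if the other marks are removed, so $L\le j+(\mu-j)/2$. Hence $j\ge\mu/2$.

In a given tree, the marked leaf is among the first $2^m/4$ leaves expanded with probability at most $1/4$. The expected number of trees with more than $2^m/4$ expansions is therefore at least $\mu/4$. This gives at least $\mu2^m/16\ge\mu\beta/384$ expansions on average, and hence for some choice of the marks.

($ii$) Take one binary tree of depth $m$ with one unit at the root. An internal node now has two actions, each of cost $2/\beta$, that move the unit to one child or the other. Disposal at a leaf costs $1$, except at one uniformly chosen marked leaf, where it costs $2/\beta$. Add an isolated source with initial amount $Y=1/(4\delta)$ and disposal cost $1$. Then
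\begin{equation*}
Y\le\lv(R(S_0))\le J^*\le Y+2(m+1)/\beta\le Y+\tfrac12,
\end{equation*}
which gives the stated bound on the certificate size.

Without the mark, unit prices are dual feasible and the value is $Y+1$. A search that has not expanded the marked leaf must therefore return $\overline J\ge Y+1$. This is impossible, since $(1+\delta)(Y+\frac12)<Y+1$. Finding the marked leaf takes at least $2^{m-1}$ expansions on average. \hfill$\blacksquare$
\end{pf}

By part ($i$), the best possible ratio of search area to certificate size, at the tolerance of Theorem~\ref{th:main} and for fixed $d\ge6$, lies between orders $\beta/\log\beta$ and $\beta$. By part ($ii$), a ratio polynomial in $\beta$ is possible only against certificates with relative error $O(\delta\log\beta/\beta)$.

\section{Example}

We extend the chemical waste plant of \citep{ohlin24} to reactions with two reactants and limited throughput. A reaction consumes one unit each of one or two compounds, produces one unit each of at most two, and costs at least $1$. Storage costs $1$ per unit and step. Compounds can be bought or incinerated, and capacity rented, at the unit price $P>1$. Each compound takes part in at most $m$ reactions.

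Let each compound be a node that owns its balance row, and give the capacity row of a reaction to one of its reactants. Take $\lh=0$, with intervals $[-P,P]$ for balances and $[0,P]$ for capacities. A storage variable has two coefficients and a reaction has at most five. The assumptions thus hold with
\begin{equation*}
\beta=5P,\qquad d=5m+2,
\end{equation*}
for any number of compounds. Every plan can be implemented at cost $U(z)$.

Even the smallest case has no linear cost function. Let a single reaction of cost $1$ neutralize compounds $1$ and $2$. For initial amounts below its capacity,
\begin{equation*}
J^*=\min\{x_1,x_2\}+P|x_1-x_2|,
\end{equation*}
which is neither linear nor monotone. Theorem~\ref{th:main} nevertheless applies to the whole family. For fixed $P$, $m$ and $\delta$, it gives a certified disposal schedule after expanding $O(k)$ compounds and performing $O(k\log^3(2k))$ operations.

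\section{Conclusion}

Efficient heuristic search does not require an explicit solution of the Bellman equation. For sparse linear networks with polyhedral costs and constraints, bounded price intervals and a strictly consistent lower heuristic suffice. The search can then be distributed, and for fixed $\beta$, $d$ and $\delta$ its work is nearly linear in the size of the smallest certificate at a tolerance finer by a factor of order $\beta$.

The results do not cover hard constraints for which no admissible intervals are known, and the powers of $\beta$ and $1/\delta$ in the running time are not claimed to be optimal. It would be useful to know whether the intervals can be learned during the search, and whether prices can be reused as the initial state changes in receding-horizon operation.

\begin{thebibliography}{99}

\bibitem[Bar-Yehuda and Even(1981)]{baryehuda81}
Bar-Yehuda, R. and Even, S. (1981). A linear-time approximation algorithm for the weighted vertex cover problem. \emph{Journal of Algorithms} 2(2), 198--203.

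\bibitem[Barto et~al.(1995)]{barto95}
Barto, A., Bradtke, S. and Singh, S. (1995). Learning to act using real-time dynamic programming. \emph{Artificial Intelligence} 72, 81--138.

\bibitem[Buchbinder et~al.(2014)]{buchbinder14}
Buchbinder, N., Chen, S. and Naor, J. (2014). Competitive analysis via regularization. \emph{ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Chambolle and Pock(2011)]{chambolle11}
Chambolle, A. and Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{Journal of Mathematical Imaging and Vision} 40, 120--145.

\bibitem[Cohen et~al.(2001)]{cohen01}
Cohen, A., Dahmen, W. and DeVore, R. (2001). Adaptive wavelet methods for elliptic operator equations: convergence rates. \emph{Mathematics of Computation} 70, 27--75.

\bibitem[Dechter and Pearl(1985)]{dechter85}
Dechter, R. and Pearl, J. (1985). Generalized best-first search strategies and the optimality of $A^*$. \emph{Journal of the ACM} 32(3), 505--536.

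\bibitem[Efroni et~al.(2020)]{efroni20}
Efroni, Y., Ghavamzadeh, M. and Mannor, S. (2020). Online planning with lookahead policies. \emph{Advances in Neural Information Processing Systems}. arXiv:1909.04236.

\bibitem[Hansen and Zilberstein(2001)]{hansen01}
Hansen, E. and Zilberstein, S. (2001). LAO$^*$: A heuristic search algorithm that finds solutions with loops. \emph{Artificial Intelligence} 129, 35--62.

\bibitem[Hart et~al.(1968)]{hart68}
Hart, P., Nilsson, N. and Raphael, B. (1968). A formal basis for the heuristic determination of minimum cost paths. \emph{IEEE Transactions on Systems Science and Cybernetics} 4(2), 100--107.

\bibitem[Jambulapati and Tian(2023)]{jambulapati23}
Jambulapati, A. and Tian, K. (2023). Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. \emph{Advances in Neural Information Processing Systems}.

\bibitem[Kearns et~al.(2002)]{kearns02}
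Kearns, M., Mansour, Y. and Ng, A. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49, 193--208.

\bibitem[K\v{r}et\'insk\'y and Meggendorfer(2020)]{kretinsky20}
K\v{r}et\'insk\'y, J. and Meggendorfer, T. (2020). Of cores: a partial-exploration framework for Markov decision processes. \emph{Logical Methods in Computer Science} 16(4), 3:1--3:31.

\bibitem[Li and Saranurak(2025)]{li25}
Li, J. and Saranurak, T. (2025). Local Sherman's algorithm for multi-commodity flow. arXiv preprint.

\bibitem[Lincoln and Rantzer(2006)]{lincoln06}
Lincoln, B. and Rantzer, A. (2006). Relaxing dynamic programming. \emph{IEEE Transactions on Automatic Control} 51(8), 1249--1260.

\bibitem[McMahan et~al.(2005)]{mcmahan05}
McMahan, H.~B., Likhachev, M. and Gordon, G. (2005). Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees. \emph{International Conference on Machine Learning}.

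\bibitem[Ohlin et~al.(2024)]{ohlin24}
Ohlin, D., Rantzer, A. and Tegling, E. (2024). Heuristic search for linear positive systems. arXiv:2410.17220.

\bibitem[Pates and Rantzer(2024)]{pates24}
Pates, R. and Rantzer, A. (2024). Optimal control on positive cones. arXiv:2407.18774.

\bibitem[Rantzer(2022)]{rantzer22}
Rantzer, A. (2022). Explicit solution to Bellman equation for positive systems with linear cost. \emph{IEEE Conference on Decision and Control}, 6154--6155.

\bibitem[Schurig et~al.(2026)]{schurig26}
Schurig, R., Ohlin, D., Rantzer, A., Tegling, E. and Findeisen, R. (2026). Model predictive control for constrained linear positive systems on graphs. arXiv:2605.28550.

\bibitem[Shalev-Shwartz et~al.(2010)]{shalev10}
Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM Journal on Optimization} 20(6), 2807--2832.

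\bibitem[Sherman(2017)]{sherman17}
Sherman, J. (2017). Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. \emph{ACM Symposium on Theory of Computing}.

\end{thebibliography}

\end{document}
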